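# A SHORT PROOF OF THE GREEDY THEOREM FOR LINEAR PROGRAMS ON SUBLATTICES

Claude

*Autonomous unpublished manuscript*

Queyranne, Spieksma and Tardella (1998) gave a greedy algorithm for a dual pair of linear programs with nonnegative demands, defined on a sublattice, containing zero, of a finite product of chains. They proved that it decides primal feasibility. They also proved that it returns basic optimal primal and dual solutions for all feasible demands exactly when the cost function, normalized to vanish at zero, is submodular. We give a short, self-contained proof of their full theorem. A single inequality between cumulative demands replaces the exchange arguments. Edmonds' classical argument then supplies the dual solution, and weak duality gives optimality.

*Mathematics subject classification.* Primary: 90C05.
*Key words.* Greedy algorithms, sublattices, submodular functions, multi-index transportation problems, forbidden cells.

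## 1. Introduction.

Two classical greedy methods in linear programming are the North-West corner rule for transportation problems with Monge costs (Hoffman 1963; Bein et al. 1995) and the algorithm of Edmonds (1970) for polymatroids and submodular polyhedra (Lovász 1983; Fujishige and Tomizawa 1983). Queyranne, Spieksma and Tardella (1998, Theorem 3.1) showed that these methods are the primal and dual phases of one algorithm, which works on a sublattice $B$ of a finite product of chains with $0\in B$. Related models are studied by Faigle and Kern (1996), Fujishige (2000), Dietrich and Hoffman (2003), and Faigle and Peis (2010).

When $B$ is the whole product, the primal solution can be found by sorting cumulative demands, and a greedy dual vector certifies its optimality; see Bach (2019). Forbidden cells create two difficulties. The algorithm may have to lower several coordinates at once, and could thereby leave some demand unserved. It could also jump over an element of $B$, whose dual constraint might then be violated.

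In this paper, we settle both difficulties with one inequality: in a feasible problem, *the demand left behind in any coordinate is at most the demand left behind in the coordinate that the algorithm chose to lower, which is zero*. No feasible solution has to be modified or chosen extremally, and no residual problem has to be shown feasible.

This direct argument is our contribution, and the other ingredients are known. The induction for dual feasibility is that of Edmonds; see Schrijver (2003, Chapter 44), and Mizutani (2026, Lemma 3.1) for a recent version on products of modular lattices. For set lattices, the comparison of demands that we use is the easy half of the condition for a finite optimum over a base polyhedron (Fujishige and Tomizawa 1983; Fujishige 1991). In two dimensions, Hoffman and Veinott (1993) analyze the corner rule on a sublattice through cumulative flows, and Nickel et al. (2026) describe its path on the full grid through cumulative demands.

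The programs are defined in §2. In §3, we state the algorithm and prove the theorem. In §4, we compare the proof with earlier approaches.

## 2. Sublattices and the two linear programs.

Let $K\doteq\{1,\dots,k\}$. For $i\in K$, let $A_i\doteq\{0,1,\dots,m(i)\}$ and $A_i^*\doteq A_i\setminus\{0\}$. Order $A\doteq A_1\times\cdots\times A_k$ componentwise, and write $a\vee b$ and $a\wedge b$ for the componentwise maximum and minimum. Throughout, $B\subseteq A$ contains $0$ and is a *sublattice*, that is, it is closed under $\vee$ and $\wedge$. Put $B^*\doteq B\setminus\{0\}$. A function $f\colon B\to\mathbb R$ is *submodular* if

$$f(a\vee b)+f(a\wedge b)\le f(a)+f(b)\qquad\text{for all }a,b\in B.$$

For $a\in B$, let $M_a$ be the vector indexed by the pairs $(i,j)$, $i\in K$, $j\in A_i^*$, whose entry $(i,j)$ is $1$ if $a(i)=j$ and $0$ otherwise. Thus $M_0=0$. In each coordinate, $a\vee b$ and $a\wedge b$ take the same two values as $a$ and $b$, so

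$$M_{a\vee b}+M_{a\wedge b}=M_a+M_b. \tag{2.1}$$

Let $M$ be the matrix with columns $M_a$, $a\in B^*$, and write $y(a)\doteq y\cdot M_a$. By (2.1), the function $a\mapsto y(a)$ satisfies the submodular inequality with equality.

Given *demands* $d_{ij}\ge0$ and *costs* $w\colon B\to\mathbb R$ with $w(0)=0$, the programs are

$$(P)\qquad \min\Big\{\sum_{a\in B^*}w(a)x_a:\ Mx=d,\ x\ge0\Big\},$$

$$(D)\qquad \max\big\{d\cdot y:\ y(a)\le w(a)\text{ for all }a\in B^*\big\}.$$

The variables $y_{ij}$ are unrestricted in sign. For $S\subseteq B^*$ we write $x(S)\doteq\sum_{a\in S}x_a$.

The rows of $M$ may be dependent, so a *basis* means a nonsingular square submatrix of order $\operatorname{rank}M$. A solution of $Mx=d$ is *basic* if it vanishes outside the columns of a basis. A vector $y$ is *basic* if it vanishes outside the rows of a basis and satisfies $y(a)=w(a)$ on the columns of that basis.

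## 3. The greedy algorithm.

The following is the algorithm of Queyranne et al. (1998), in condensed notation. The vector $\delta$ records the demands not yet served, and ties are broken arbitrarily.

**GREEDY ALGORITHM:**

*Primal Phase.*

0. (Initialize): Set $\delta:=d$, $x:=0$ and $t:=1$. Let $a^1$ be the largest element of $B$.
1. (Test at $a^t$): If $\delta_{ij}>0$ for some $i$ and some $j>a^t(i)$, return *Infeasible*. Otherwise, if $a^t=0$, set $T:=t-1$ and go to the Dual Phase.
2. (Ship): Let $\Lambda:=\{i:a^t(i)>0\}$. Set $x_{a^t}:=\min_{i\in\Lambda}\delta_{i,a^t(i)}$ and $\delta:=\delta-x_{a^t}M_{a^t}$. Then let $\Lambda':=\{i\in\Lambda:\delta_{i,a^t(i)}=0\}$.
3. (Move): For $i\in\Lambda'$, let $b^{[i]}$ be the largest $b\in B$ with $b\le a^t$ and $b(i)<a^t(i)$. Choose $l\in\Lambda'$ such that $b^{[l]}$ is maximal among these elements. Set $a^{t+1}:=b^{[l]}$ and $r(t):=(l,a^t(l))$. Increase $t$ by one and go to Step 1.

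*Dual Phase.* Set $y:=0$. For $t=T,\dots,1$, set $y_{r(t)}:=w(a^t)-y(a^t)$, using the current $y$ on the right. Return *Feasible*, together with $x$ and $y$.

The largest elements in Steps 0 and 3 exist because $B$ contains $0$ and is closed under joins. Queyranne et al. obtain them from their oracle MAXLE.

**THEOREM 3.1** (Queyranne, Spieksma and Tardella). *Let $B$ be a sublattice of $A$ containing $0$, let $d\ge0$, and let $w\colon B\to\mathbb R$ have $w(0)=0$.*

(1) *The Greedy Algorithm returns* Feasible *exactly when $(P)$ is feasible, and $x$ is then a basic feasible solution.*

(2) *The output $x$ is a basic optimal solution of $(P)$ for every feasible $d\ge0$ if and only if $w$ is submodular.*

(3) *If $(P)$ is feasible and $w$ is submodular, the output $y$ is a basic optimal solution of $(D)$.*

**PROOF.** The elements $a^t$ strictly decrease, so the algorithm stops. It maintains $x\ge0$ and $\delta=d-Mx\ge0$. We use two claims.

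**CLAIM 1.** *If $(P)$ is feasible, then every test is passed.*

**PROOF OF CLAIM 1.** Fix any feasible solution $z$. The test at $a^1$ is passed, because no $b\in B$ has $b(i)>a^1(i)$ and $d=Mz$.

Suppose that the test at $a^t\ne0$ is passed, and take $l$ and $\delta$ as they are at the end of iteration $t$. Only a coordinate $i$ with $a^{t+1}(i)<a^t(i)$ could fail the next test. For such an $i$, we have

$$U\doteq\{b\in B:b(i)>a^{t+1}(i)\}\ \subseteq\ V\doteq\{b\in B:b(l)\ge a^t(l)\}.$$

Indeed, if $b\notin V$, then $b\wedge a^t\le b^{[l]}=a^{t+1}$, which forces $b(i)\le a^{t+1}(i)$. Both $U$ and $V$ contain $a^1,\dots,a^t$, and hence the whole amount $s\doteq x_{a^1}+\dots+x_{a^t}$ shipped so far. Therefore

$$\sum_{j>a^{t+1}(i)}\delta_{ij}\;=\;z(U)-s\;\le\;z(V)-s\;=\sum_{j\ge a^t(l)}\delta_{lj}\;=\;0. \tag{3.1}$$

The last equality holds because $l\in\Lambda'$ and the test at $a^t$ was passed. Since $\delta\ge0$, the test at $a^{t+1}$ is passed. □

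**CLAIM 2.** *If every test is passed, then each submodular function $f$ on $B$ that vanishes at $a^1,\dots,a^{T+1}$ is nonnegative.*

**PROOF OF CLAIM 2.** We show, by downward induction on $t$, that $f(b)\ge0$ for all $b\in B$ with $b\le a^t$. This holds for $a^{T+1}=0$. For the inductive step, let $b\le a^t$ with $b\not\le a^{t+1}$, and put $c\doteq b\vee a^{t+1}$. Then $a^{t+1}<c\le a^t$.

If $c(i)<a^t(i)$ for some $i$, then $a^{t+1}(i)<a^t(i)$, and the test at $a^{t+1}$ shows that $i\in\Lambda'$ in iteration $t$. But then $a^{t+1}<c\le b^{[i]}$, contrary to the choice in Step 3. Hence $c=a^t$, and submodularity and the inductive hypothesis give

$$f(b)\ \ge\ f(b\wedge a^{t+1})+f(a^t)-f(a^{t+1})\ =\ f(b\wedge a^{t+1})\ \ge\ 0.\qquad\square$$

(1) If $(P)$ is feasible, the algorithm returns *Feasible* by Claim 1. If it returns *Feasible*, the test at $0$ gives $\delta=0$, so $x$ is feasible.

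Row $r(t)$ of $M$ has a $1$ in column $a^t$ and a $0$ in each column $a^u$ with $u>t$. Thus the rows $r(1),\dots,r(T)$ and the columns $a^1,\dots,a^T$ form a triangular matrix $N$ with unit diagonal. If a vector $v$ is orthogonal to $M_{a^1},\dots,M_{a^T}$, then Claim 2, applied to $b\mapsto\pm v(b)$, shows that $v$ is orthogonal to every column of $M$. So $\operatorname{rank}M=T$, the matrix $N$ is a basis, and $x$ is basic.

(2) Let $w$ be submodular and $d$ feasible. The Dual Phase is back substitution for $N$, so $y(a^t)=w(a^t)$ for $t\le T$. This equality also holds at $a^{T+1}=0$. Claim 2, applied to $f(b)\doteq w(b)-y(b)$, shows that $y$ is feasible for $(D)$. Moreover,

$$\sum_{t=1}^T w(a^t)x_{a^t}=\sum_{t=1}^T y(a^t)x_{a^t}=y\cdot Mx=d\cdot y.$$

By weak duality, $x$ and $y$ are both optimal.

For the converse, we first note that $(P)$ has at most one feasible solution whose support is a chain. If $x\ne x'$ were two, the positive and negative parts $p,q\ge0$ of $x-x'$ would satisfy $Mp=Mq\ne0$, and their supports would be disjoint chains. But the largest element of either support has as its $i$th coordinate the largest $j$ with $(Mp)_{ij}>0$, or $0$ if there is none. So the supports would share an element, a contradiction.

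Now let $a,b\in B$ and take $d\doteq M_a+M_b$. Shipping one unit on $a$ and one on $b$ is feasible, where a unit on $0$ is ignored. By (2.1), so is shipping one unit on $a\vee b$ and one on $a\wedge b$. The latter solution is supported on a chain, as is the greedy solution, so the two coincide. Its optimality gives $w(a\vee b)+w(a\wedge b)\le w(a)+w(b)$.

(3) We showed in (2) that $y$ is optimal and that $y(a)=w(a)$ on the columns of $N$. Since $y$ vanishes outside the rows of $N$, it is basic. □

We record two by-products. First, Claim 1 does not use the maximality required in Step 3. Any choice of $l\in\Lambda'$ therefore solves a feasible instance with a solution supported on a chain, and by uniqueness this is the same $x$. This justifies the simplified Primal Phase proposed by Queyranne et al.

Second, the proof gives a feasibility criterion. For $j\in A_i^*$, let $U_{ij}\doteq\{b\in B:b(i)\ge j\}$ and $D_{ij}\doteq\sum_{h\ge j}d_{ih}$.

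**COROLLARY 3.2.** *Let $B$ be a sublattice of $A$ containing $0$, and let $d\ge0$. Then $(P)$ is feasible if and only if $D_{ij}=0$ whenever $U_{ij}=\emptyset$, and $D_{ij}\le D_{lh}$ whenever $U_{ij}\subseteq U_{lh}$.*

**PROOF.** A feasible $z$ has $z(U_{ij})=D_{ij}$, so the conditions are necessary. Conversely, the first condition implies that the test at $a^1$ is passed. The second yields (3.1), with $D_{i,a^{t+1}(i)+1}$ and $D_{l,a^t(l)}$ in place of $z(U)$ and $z(V)$. Hence every test is passed and $x$ is feasible. □

## 4. Exchange arguments and cumulative demands.

We compare the proof above with three other routes to Theorem 3.1.

*The original proof.* Queyranne et al. choose a feasible solution maximizing $x_{a^1}$, improve it by a sequence of swaps unless it agrees with the greedy choice, and recurse. They repeat this argument for optimality. They then prove dual feasibility by induction on a Manhattan distance to the greedy path, with a minimal-counterexample argument inside the inductive step. Here (3.1) replaces the first argument, the second is not needed, and Claim 2 replaces the third.

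Their dual argument also uses the fact that no element of $B$ lies strictly between $a^{t+1}$ and $a^t$, which they attribute to the maximal choice in Step 3. That choice alone is not enough. For $B=\{(0,0),(1,0),(1,1)\}$ and the infeasible demands $d_{11}=0$, $d_{21}=1$, the algorithm moves from $(1,1)$ directly to $(0,0)$. The proof of Claim 2 shows that the next test detects every such jump. This is why (3.1) resolves both difficulties mentioned in §1.

*Uncrossing.* A standard technique (see Lovász 1983 and Schrijver 2003) is to select a solution that is extremal for an auxiliary potential and to show, by an exchange, that its support is a chain. One must then prove that the algorithm follows this chain, including through its zero shipments. Inequality (3.1) takes the place of all these steps. Uncrossing by itself does not show that the particular vector $y$ computed in the Dual Phase is feasible, so part (3) still calls for an argument such as Claim 2.

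*Reduction to set lattices.* One may encode $b\in B$ as the set $\{(i,j):1\le j\le b(i)\}$ and use the cumulative demands as weights. This leads to the setting of Fujishige and Tomizawa (1983). A complete proof along this route includes a proof of their theorem, and must also match the sorted order and the transformed dual vector with the path, the infeasibility test and the basis of the Greedy Algorithm. Of the three routes, this is the closest to ours. We retain from it only Edmonds' induction and the observation that $U\subseteq V$ implies $z(U)\le z(V)$, and apply both directly to the run of the algorithm.
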